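# A policy improvement-value approximation algorithm that solves sparse Markov decision processes in Õ(N^{3/2}) operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for finite Markov decision processes in which the policy is replaced only logarithmically often and is never evaluated exactly. For a discounted process with $M$ state-action pairs and $m$ nonzero transition probabilities, it finds an ε-optimal policy in $\tilde O(m\sqrt M)$ arithmetic operations. The horizon and $1/\varepsilon$ enter only through logarithms. For sparse processes with $N$ states the bound is $\tilde O(N^{3/2})$. The same bound holds for the average reward criterion, with the size of the relative values in place of the horizon. If the maximal gain is constant, this size need not be known. In the general multichain case an upper bound on it must be supplied.

## 1. Introduction and notations

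This paper is about the work needed to solve a Markov decision process (MDP) when policies are evaluated only approximately. Van der Wal [19] showed that Howard's algorithm [11] still produces a nearly optimal policy for a unichain MDP if the evaluations are accurate enough. His fixed tolerance depends on ergodicity constants that are not known in practice, and he gives no bound on the work. Even with exact evaluations, Howard's algorithm may need exponentially many iterations [9, 22].

One approximate evaluation can now be carried out in nearly linear time, however slowly the chain mixes, apart from logarithmic factors [1, 4]. We show that, with a different improvement step, about $\sqrt M$ such evaluations suffice, and that all other work can be kept within the same order.

The state space is $S:=\{1,\dots,N\}$. Each action $a$ belongs to one state $i(a)$, each state has at least one action, and there are $M$ actions in all. Action $a$ earns $r_a\in[0,1]$ and has the row $p_a$ of transition probabilities. Let $m$ be $M$ plus the number of nonzero transition probabilities. The MDP is *sparse* if $m=O(N)$.

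A policy $f$ selects one action in each state. It has reward vector $r_f$, transition matrix $P_f$ and operator $L_fv:=r_f+P_fv$. We write $e$ for a vector of ones and $sp(v):=\max_iv_i-\min_iv_i$.

We count operations on real numbers, including comparisons, square roots and draws of uniform or normal random variables. The symbol $\tilde O$ hides a fixed power of the logarithm of a size parameter, which is $MH/\varepsilon$ unless stated otherwise. *With high probability* means that the failure probability is at most any prescribed inverse power of that parameter.

**Theorem 1.1.** *Allow the rows $p_a$ to be substochastic. Let $0<\varepsilon<1$, and let $H\ge2$ be a given bound on the expected number of steps, valid for every initial state and every randomized stationary policy. Then, with high probability, $\tilde O(m\sqrt M)$ operations produce a policy $f$ and a vector $v$ with*

$$\max_hL_hv\le v\le L_fv+\varepsilon e. \tag{1.1}$$

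By (1.1) the total reward of $f$ is within $\varepsilon H$ of the optimum in every state. Replacing $\varepsilon$ by $\varepsilon/H$ gives an ε-optimal policy within the same bound. A discount factor $1-1/H$ is a special case.

For stochastic rows, let $g_f$ and $v_f$ be the gain and the relative value vector of $f$, normalized by $P_f^*v_f=0$, where $P_f^*$ is the Cesàro limit of the powers of $P_f$. Let $g^*:=\max_fg_f$.

**Theorem 1.2.** *In each of the following cases a policy with $g_f\ge g^*-\varepsilon e$ can be found, with high probability, in $\tilde O(m\sqrt M)$ operations.*

*(i) The vector $g^*$ is constant and $v^*$ solves $\max_hL_hv^*=v^*+g^*$. The size parameter is $M(2+sp(v^*))/\varepsilon$, and the algorithm needs no information about $v^*$.*

*(ii) The MDP is arbitrary and a bound $B\ge\max_f\|v_f\|_\infty$ is given. The size parameter is $M(2+B)/\varepsilon$.*

Case (i) covers all unichain and all weakly communicating MDPs, periodic or not.

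Value iteration takes $\tilde O(mH)$ operations. The published bounds that depend only logarithmically on $H$ come from linear programming; see [10] for a recent account. They are $\tilde O((m+N^2)\sqrt N)$ [14, 15], $\tilde O(MN+N^{2.5})$ [2], and roughly the time to multiply two $M\times M$ matrices [6]. All of these are at least quadratic in $N$. Theorem 1.1 improves them for sparse MDPs, though not for dense ones.

Daitch and Spielman [7] obtained the exponent $3/2$ for lossy generalized flows, whose constraint matrices have the form of those of deterministic MDPs. Their Newton systems have symmetric M-matrices. With random transitions this property is lost, and we never solve the Newton system.

Define the $M\times N$ matrix $A$ by $(Av)_a:=v_{i(a)}-p_av$. Let $E$ be the $N\times M$ matrix that sums over the actions of each state. A vector $x>0$ of action frequencies defines state frequencies $y:=Ex$ and a randomized policy $\pi$, which takes $a$ with probability $x_a/y_{i(a)}$. With $X:=\mathrm{diag}(x)$ and $Y:=\mathrm{diag}(y)$, put

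$$K:=EXA=Y(I-P_\pi),\qquad V:=XAK^{-1}. \tag{1.2}$$

We call $V$ the *sensitivity matrix*. A product with $V$ or $V^T$ amounts to one evaluation of $\pi$, that is, one linear system in $I-P_\pi$ or its transpose. A pair $(x,v)$ with $x>0$ and slack $s:=Av-r$ is *μ-central* if

$$x_as_a\ge\mu\ \text{ for all }a,\qquad x^Ts\le8M\mu. \tag{1.3}$$

### Policy improvement-value approximation algorithm

An iteration starts from a μ-central pair.

*Value approximation.* Keep $\pi$ fixed. Solve, up to an error $1/64$, a system of $O(M)$ linear inequalities for corrections to $v$ and $x$. This is system (6.2), whose matrix is built from $V$ and $V^T$.

*Policy improvement.* Apply the corrections. This gives a new randomized policy and a $(\mu/2)$-central pair.

When $\mu$ is small enough, take in each state an action of least slack.

The value approximation step is cheap because of the norm

$$\gamma(G):=\max_{\alpha,\beta}\ \|\mathrm{diag}(\alpha)^{1/2}\,G\,\mathrm{diag}(\beta)^{1/2}\|_{\rm tr}.$$

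Here $\alpha$ and $\beta$ range over probability vectors, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values. This is the factorization norm usually called $\gamma_2$ [13]. We prove that $\gamma(V)=O(\log M)$, whatever the transition probabilities are, and combine this with the following result.

**Theorem 1.3.** *Let $G$ be a $p\times q$ matrix, and let $\Gamma\ge\max(1,\gamma(G))$ and $R\ge\delta>0$ be given. Suppose that some $u^*$ satisfies*

$$Gu^*\ge h,\qquad \|u^*\|_1+\|Gu^*-h\|_1\le R.$$

*Put $k:=(\Gamma R/\delta)^{1/2}$. With high probability one can find $u$ with $Gu\ge h-\delta e$ and $\|u\|_1=\tilde O(R)$, using $\tilde O(k)$ products with $G/\Gamma$ and its transpose and $\tilde O(k(p+q+k^2))$ further operations. The size parameter is $p+q+k^2$. The products need only be correct up to an inverse power of it.*

The closest earlier work is that of Karmarkar, O'Carroll and Sidford [12]. They solve matrix games with bounded entries to accuracy $\delta$ with $\tilde O(\delta^{-2/3})$ products, and leave open whether this improves the running time. From them we take the plan of combining adaptive proximal steps with a low rank part that is learned once and then reused.

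Section 2 lists the tools. In section 3 we bound $\gamma(V)$. Theorem 1.3 is proved in sections 4 and 5, and theorems 1.1 and 1.2 in section 6. Section 7 comments on the scope of the results.

## 2. Some preliminary results

Let $n$ be the size parameter. A vector is computed *accurately* if its error, relative to the size of the input, is at most a prescribed inverse power of $n$. We first quote three results.

**Lemma 2.1** ([1, theorem 2], with the solver of [4]). *Let $P$ be a substochastic $N\times N$ matrix with at most $m$ nonzero entries, where $m\ge N$, and let $\|(I-P)^{-1}\|_\infty\le H$. A system in $I-P$ or $I-P^T$ can be solved with relative residual $\delta$ in $m\log^{O(1)}(NH/\delta)$ operations, with probability at least $1/2$.*

The residual can be checked, so repetition gives high probability.

**Lemma 2.2** (row sampling, see [5]). *Let $\Omega=\Omega_0+\sum_iv_iv_i^T$ have order at most $n$, with $\Omega_0$ positive definite. Keep each term of the sum independently with probability*

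$$\pi_i\ge\min(1,\,C_0\,v_i^T\Omega^{-1}v_i\log n),$$

*and divide it by $\pi_i$ if it is kept. If the constant $C_0$ is large enough, the resulting matrix lies between $\frac12\Omega$ and $\frac32\Omega$ with high probability.*

**Lemma 2.3** (accelerated coordinate descent [17]). *Let $P\succeq I$ be an explicitly given symmetric $d\times d$ matrix, and let $\Sigma:=\sum_i\sqrt{P_{ii}}$. A quadratic function with Hessian $P$ is to be minimized over $t\ge0$. From any feasible point, $O(\Sigma d)$ operations halve the expected excess over the minimum.*

*Proof.* The method of [17] selects coordinate $i$ with probability $\pi_i$ and takes $O(d)$ operations per iteration. If it starts at $t^0$ with excess $\Delta$, the expected excess after $j$ iterations is at most

$$\frac4{j^2}\Big(\frac{\Delta}{\min_i\pi_i^2}+\frac12\sum_i\frac{P_{ii}}{\pi_i^2}(t_i^0-t_i^*)^2\Big).$$

Take $\pi_i=\sqrt{P_{ii}}/\Sigma$. Since $P\succeq I$, this bound is at most $8\Sigma^2\Delta/j^2$. □

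The next lemma lets us follow a small matrix that is available only through products. Its potential is that of Byrd and Nocedal [3].

**Lemma 2.4.** *Let a symmetric matrix $\Theta$, initially empty, undergo $\tau$ changes $\Theta\to\Theta'$ of the following kinds:*

*(a) one row and column are appended;*

*(b) $\Theta\preceq\Theta'\preceq2\Theta$;*

*(c) $\frac12\Theta\preceq\Theta'\preceq\Theta$.*

*Suppose that its order stays at most $d\le n$ and that its eigenvalues stay between $n^{-O(1)}$ and $n^{O(1)}$. Let $\Delta$ be the total decrease of $\ln\det\Theta$ in changes (c), and suppose that $\tau\le n^{O(1)}$.*

*Then, with high probability, one can maintain an explicit matrix $\tilde\Theta$ and its inverse such that $\frac14\tilde\Theta\preceq\Theta\preceq4\tilde\Theta$. The total cost is $\tilde O(\tau+\Delta)$ accurate products with the current $\Theta$ and $\tilde O((\tau+\Delta)d^2)$ operations.*

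*Proof.* We maintain an invertible matrix $Z$, and put $\tilde\Theta:=(ZZ^T)^{-1}$ and $\Xi:=Z^T\Theta Z$. The potential

$$\psi:=\mathrm{tr}(\Xi-I)-\ln\det\Xi$$

is nonnegative. In a change (a) we extend $Z$ by a diagonal entry that makes the new diagonal entry of $\Xi$ equal to 1, up to a negligible error.

After each change we repeat the following test. We use $O(\log n)$ steps of the power method from a fresh normal vector. With high probability they give a unit vector whose Rayleigh quotient is at least $0.99$ times the largest eigenvalue.

First apply the method to $\Xi$. If it finds $v$ with $v^T\Xi v\ge2$, put $t:=2^{-1/2}$. Otherwise $\Xi\preceq2.1I$, and we apply it to $3I-\Xi$. If it finds $v$ with $v^T\Xi v\le\frac12$, put $t:=2^{1/2}$. If neither occurs, the spectrum of $\Xi$ lies in $[\frac14,4]$ and we stop.

In the first two cases replace $Z$ by $Z(I+(t-1)vv^T)$. This is a rank one change of $ZZ^T$ and costs $O(d^2)$ operations. It changes $\psi$ by $(t^2-1)v^T\Xi v-\ln t^2<-0.1$. Throughout we have $\|\Xi\|\le8$, so the power method magnifies errors in the products only by a factor $n^{O(1)}$.

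It remains to bound the total increase of $\psi$. A change (a) adds $O(\log n)$. The changes (c) add at most $\Delta$ together. A change (b) adds at most

$$\mathrm{tr}(\Xi'-\Xi)\le4\,\mathrm{tr}\,\Xi^{-1}(\Xi'-\Xi)\le6(\ln\det\Theta'-\ln\det\Theta).$$

By the eigenvalue bounds, the changes (b) together increase $\ln\det\Theta$ by at most $\Delta+O(\tau\log n)$. □

Finally we note some immediate properties of $\gamma$. It is a norm, it dominates the absolute value of every entry, and $\gamma(I)=1$. It is unchanged by transposition, by repeating rows and by appending zero rows. For a matrix with one row it equals the largest absolute entry.

## 3. The sensitivity matrix of a policy

In this section $x>0$ and $A^Tx\ge0$, and we write $P:=P_\pi$. An error $\beta$ in the frequency weighted evaluation equations changes the frequency weighted slacks by $V\beta$. In [19] the effect of evaluation errors is bounded by means of the mixing rate. With these weights no such constant is needed.

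Since $A^Tx=y-P^Ty\ge0$, the reversed matrix $\tilde P(i,j):=y_jP(j,i)/y_i$ is substochastic. For $T\subset S$ and $j\notin T$, let $q_T(i,j)$ be the probability that the reversed chain, started in $i$, visits $j$ before it enters $T$ or stops. Time 0 counts as a visit.

Delete from $K$ the rows and columns in $T$, invert, and fill up with zeros. Call the result $K_T^-$, and put $V_T:=XAK_T^-$. Thus $V_\emptyset=V$, and the columns of $V_T$ indexed by $T$ vanish.

**Lemma 3.1.** *For $i\notin T$:*

*(i) $|V_T(a,i)|\le q_T(i,j)$ if $a$ belongs to a state $j\notin T$;*

*(ii) $\sum_{a:\,i(a)\in T}|V_T(a,i)|\le1$.*

*Moreover, $V-V_T$ has rank at most $|T|$.*

*Proof.* Let $u\ge0$ be column $i$ of $K_T^-$. Let $n_T(l,j)$ be the expected number of visits of the $P$-chain from $l$ to $j$ before it enters $T$. Define $\tilde n_T$ likewise for $\tilde P$. Then $u_l=n_T(l,i)/y_i$, and time reversal gives, for $j\notin T$,

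$$y_ju_j=\tilde n_T(i,j)=q_T(i,j)\,n_T(j,j).$$

(i) Let $\varphi_l$ be the probability that the $P$-chain from $l$ reaches $j$ before $T$. Then $u':=u-u_j\varphi\ge0$ by the strong Markov property, and

$$V_T(a,i)=x_a(u_j-p_au)=x_au_j(1-p_a\varphi)-x_ap_au'.$$

Both terms on the right are nonnegative. Summed over the actions of $j$, the first gives

$$y_ju_j\,(1-(P\varphi)_j)=y_ju_j/n_T(j,j)=q_T(i,j).$$

The differences add up to $(Ku)_j$, which is 0 or 1. So the second terms add up to at most $q_T(i,j)$, and (i) follows.

(ii) These entries are nonpositive, because $u=0$ on $T$. Their sum is $e^TKu-1=(A^Tx)^Tu-1\ge-1$.

Finally, the rows of $K(K^{-1}-K_T^-)$ outside $T$ are zero, which gives the rank. □

For $T=\emptyset$ we get $|V(a,i)|\le1$. This is a form of the entrywise stability of Markov chains [16]. To obtain more we choose $T$ at random, as is done for undirected walks in [8].

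**Theorem 3.1.** $\gamma(V)\le7+5\ln M$.

*Proof.* Fix probability vectors $\alpha$ on the actions and $\beta$ on the states. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\mathrm{diag}(\alpha)^{1/2}V\mathrm{diag}(\beta)^{1/2}$. Its Frobenius norm is at most 1, so $\sigma_1\le1$.

Fix $l\ge1$, and let $T$ consist of $l$ independent draws from $\bar\alpha:=E\alpha$. Take any path of the reversed chain and list its distinct states in order of first appearance. Let $t_j$ be the $\bar\alpha$-mass of the first $j$ of them. The $j$-th is visited strictly before $T$ with probability $(1-t_j)^l$. So the expected mass visited before $T$ is

$$\sum_j(t_j-t_{j-1})(1-t_j)^l\le\int_0^1(1-t)^l\,dt<\frac1l.$$

Hence some $T$ with $|T|\le l$ satisfies $\sum_i\beta_i\sum_{j\notin T}\bar\alpha_jq_T(i,j)\le1/l$.

In $V_T$, replace by zero the fewer than $l$ rows with $\alpha_a>1/l$, and call the result $V'$. By lemma 3.1, $V-V'$ has rank at most $2l$, and

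$$\sum_{a,i}\alpha_a\beta_iV'(a,i)^2\le\sum_i\beta_i\Big(\sum_{j\notin T}\bar\alpha_jq_T(i,j)+\frac1l\Big)\le\frac2l.$$

Therefore $\sum_{j>2l}\sigma_j^2\le2/l$, and so $\sigma_{3l}\le\sqrt2/l$. Summation gives $\sum_j\sigma_j\le2+3\sqrt2(1+\ln M)$. □

## 4. Value approximation; the number of steps

In this section we describe the method of theorem 1.3 and count its steps. Sections 4 and 5 do not refer to an MDP and have their own notation.

Divide $G$ by $\Gamma$, $u$ by $R$ and $h$ by $\Gamma R$, and round $k$ up to a power of 2. Then $\gamma(G)\le1$, the slack $s^*:=Gu^*-h\ge0$ satisfies $\|u^*\|_1+\|s^*\|_1\le1$, and it suffices to reach $Gu\ge h-k^{-2}e$.

Let $n$ be the least power of 2 that exceeds both $2p+q+k^2$ and a sufficiently large absolute constant. Put $\Lambda:=1+3\log_2n$.

A *point* is a vector $z=(u,y,s)\in\mathbb R^q\times\mathbb R^p\times\mathbb R^p$ with $s\ge0$. A *velocity* at $z$ is a vector

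$$g=(G^Ty,\ h+s-Gu,\ \chi-y),\qquad\chi\ge0,\quad\chi^Ts=0.$$

The linear part of this map is skew symmetric. So velocities $g$ at $z$ and $g'$ at $z'$ satisfy

$$(g-g')^T(z-z')\le0. \tag{4.1}$$

Zero is a velocity at $z^*:=(u^*,0,s^*)$. The first two blocks of a velocity form the vector

$$\bar g=Fz+(0,h),\qquad F:=\begin{pmatrix}0&G^T&0\\-G&0&I\end{pmatrix}.$$

The coordinates of $z$ carry weights $w=(b,c,c)$, all powers of 2. Thus $y_i$ and $s_i$ always share one weight. Let $W,B,C$ be the corresponding diagonal matrices, and let $\bar W:=\mathrm{diag}(b,c)$. We write $\|g\|_w^2:=\sum_iw_ig_i^2$. For $0<\eta\le k$ and each row $F_i$ of $F$, define

$$\Omega_\eta:=W^{-1}+\eta^2F^T\bar WF,\qquad\sigma_i:=k^2F_i\,\Omega_k^{-1}F_i^T.$$

The method uses estimates with $\sigma_i\le\hat\sigma_i\le2\sigma_i+1$, renewed whenever the weights change.

Start with $z_0=0$, $g_0=(0,h,0)$ and all weights equal to $n^{-2}$. Step $t=1,2,\dots$ has three parts.

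(a) *Raising.* As long as some $\hat\sigma_i>64k$, take one such $i$ and raise $w_i$ to $1/(16k)$. Call the resulting weights $w_t$.

(b) *Moving.* Put

$$\nu_t:=2\|\bar g_{t-1}\|_\infty+24\sqrt k\,\|g_{t-1}\|_{w_t}+2/k,$$

and choose a power of two $\eta_t\in[1/(4\nu_t),1/\nu_t]$. Find a point $z_t$, with a velocity $g_t$, such that

$$d_t:=W_t^{-1}(z_t-z_{t-1})=\eta_t(g_t+\omega_t),\qquad\|\omega_t\|_\infty\le n^{-3}. \tag{4.2}$$

(c) *Doubling.* Double every weight that is exceeded in absolute value by a coordinate of $z_t$ that carries it.

Stop as soon as $\sum_t\eta_t\ge6\Lambda k^2$, and return $\sum_t\eta_tu_t/\sum_t\eta_t$. For the last step, $w_{t+1}$ denotes the weights after (c).

Part (b) is a step of Rockafellar's proximal method of multipliers [18], with error $\omega_t$. Part (a) is modelled on Wynn's construction of D-optimal designs [21]. It serves the same purpose as the weights of Lee and Sidford [14].

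Put

$$L:=k\bar W^{1/2}FW^{1/2},\qquad\Phi(w):=\ln\det(I+L^TL)=\ln\det(I+LL^T).$$

The two expressions show that $\Phi$ increases with the row weights $\bar W$ and with the column weights $W$. The numbers $\lambda_i:=w_i\sigma_i$ are the diagonal entries of $I-(I+LL^T)^{-1}$, so $\lambda_i<1$.

**Lemma 4.1.** *At every moment $\Phi(w)\le k\|w\|_1$. The number of raisings so far is at most $\frac52k\|w\|_1$, and together they have added at most $\frac13\|w\|_1$ to the total weight.*

*Proof.* Use $\ln(1+t^2)\le t$ and $\gamma(G)\le1$ to get

$$\Phi(w)\le\|L\|_{\rm tr}\le k\big(2\sqrt{\|b\|_1\|c\|_1}+\|c\|_1\big)\le k\|w\|_1.$$

At a raising we have $\sigma_i\ge16k$. Hence $w_i<1/(16k)$, and $w_i$ grows by at least $1/(32k)$. The change of the row weight alone increases $\Phi$ by at least $\ln\frac32>\frac25$. Each raising adds at most $1/(8k)$ to the total weight. □

In particular, part (a) terminates. The next lemma shows that no coordinate moves by more than its weight.

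**Lemma 4.2.** *Suppose that $|z_{t-1}|\le w_t$ and $\|w_t\|_1\le n$. Put $a_t:=\|g_{t-1}\|_{w_t}+n^{-5/2}$. Then*

$$\|\bar g_t-\bar g_{t-1}\|_\infty\le12\sqrt k\,a_t,\qquad\|d_t\|_\infty\le1.$$

*Proof.* By (4.1), the vectors $d_t/\eta_t$ and $g_{t-1}-g_t$ have a nonnegative $w_t$-inner product. Their sum is $g_{t-1}+\omega_t$, whose norm is at most $a_t$. So

$$\|d_t\|_{w_t}\le\eta_ta_t,\qquad\|g_t-g_{t-1}\|_{w_t}\le a_t.$$

We have $\bar g_t-\bar g_{t-1}=F(z_t-z_{t-1})$, all $\sigma_i\le64k$, and $\eta_t\le k/2$. The Cauchy-Schwarz inequality for the form $\Omega_k$ gives

$$k\|\bar g_t-\bar g_{t-1}\|_\infty\le8\sqrt k\,\big(\|d_t\|_{w_t}+k\|g_t-g_{t-1}\|_{w_t}\big)\le12k^{3/2}a_t.$$

This is the first assertion. Next, by the choice of $\eta_t$,

$$\eta_t\big(\|\bar g_{t-1}\|_\infty+12\sqrt k\,a_t+n^{-3}\big)\le\eta_t\nu_t/2\le\tfrac12.$$

So the $u$- and $y$-coordinates of $d_t$ are at most $\frac12$ in absolute value, and $\|d_t\|_{w_t}\le k^{-1/2}$.

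Consider finally the coordinate $s_i$. If $c_i\ge1/k$, its entry in $d_t$ is at most $\|d_t\|_{w_t}/\sqrt{c_i}\le1$ in absolute value. Let $c_i<1/k$. If $s_{t,i}=0$, the claim follows from $s_{t-1,i}\le c_i$. Otherwise $\chi_i=0$, and the entry is at most

$$\eta_t(|y_{t,i}|+n^{-3})\le\tfrac k2\big(\tfrac32c_i+n^{-3}\big)\le1$$

in absolute value. □

The weights never decrease. Their total nevertheless stays small, because each doubling uses up part of a bounded potential.

**Lemma 4.3.** *At all times $|z_{t-1}|\le w_t$ and $\|w_t\|_1\le50\Lambda$. Further, $\sum_t\|d_t\|_{w_t}^2\le8\Lambda$, and for every interval of steps*

$$\Big\|\sum_{t=t_1}^{t_2}d_t\Big\|_\infty\le3\Lambda. \tag{4.3}$$

*Proof.* The first two assertions hold for $t=1$ by lemma 4.1. Assume them for $t\le T$. Lemma 4.2 gives $|z_t|\le2w_t$, so part (c) ensures $|z_T|\le w_{T+1}$.

Up to step $T$, each weight takes at most $\Lambda$ values. Over a stretch in which it is constant, the corresponding entries of $d_t$ telescope to at most 3 in absolute value. This proves (4.3) up to step $T$.

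By (4.1) we have $g_t^T(z_t-z^*)\le0$. Since $\sum_t\eta_t\le7\Lambda k^2$ and $\|z^*\|_1\le1$, it follows that

$$\sum_{t\le T}d_t^Tz_t\le\Big(\sum_{t\le T}d_t\Big)^Tz^*+7\Lambda k^2n^{-3}(100\Lambda+1)\le4\Lambda.$$

On the other hand,

$$2d_t^Tz_t=\|d_t\|_{w_t}^2+z_t^TW_t^{-1}z_t-z_{t-1}^TW_t^{-1}z_{t-1}.$$

Summing this and using $z_0=0$, we find

$$\sum_{t\le T}\|d_t\|_{w_t}^2+\sum_{t\le T}z_t^T(W_t^{-1}-W_{t+1}^{-1})z_t\le8\Lambda.$$

All terms are nonnegative. A doubling of a weight $w_i$ in part (c) contributes at least $w_i/2$ to the second sum and adds at most $2w_i$ to the total weight. So the doublings add at most $32\Lambda$. By lemma 4.1, $\|w_{T+1}\|_1\le\frac32(1+32\Lambda)\le50\Lambda$. □

**Theorem 4.1.** *The method stops after $\tilde O(k)$ steps. Its output satisfies $Gu\ge h-k^{-2}e$ and $\|u\|_1\le50\Lambda$.*

*Proof.* Put $\ell:=400\Lambda$, $\beta:=1/(1200\ell)$ and $\phi_t:=\|\bar g_t\|_\infty$. Call step $t$ *quiet* if

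$$\|d_t\|_{w_t}^2+\|w_{t+1}-w_t\|_1\le\beta^2/k.$$

By lemma 4.3, at most $58\Lambda k/\beta^2=\tilde O(k)$ steps are not quiet.

In a quiet step, $\|d_t\|_\infty\le1$ gives $\|d_t\|_{w_{t+1}}\le\beta/\sqrt k$. By (4.2) and $\nu_t\ge2/k$ we then have $\sqrt k\,a_{t+1}\le5\beta\nu_t$. Lemma 4.2 and the definition of $\nu_{t+1}$ give

$$\|\bar g_{t+1}-\bar g_t\|_\infty\le60\beta\nu_t,\qquad\nu_{t+1}\le2\phi_t+120\beta\nu_t+2/k. \tag{4.4}$$

Call $t$ *good* if steps $t,\dots,t+\ell$ are all carried out and are quiet. All but $\tilde O(k)$ steps are good. We claim that for good $t$

$$\phi_t<\max(\nu_t/10,\ 1/k). \tag{4.5}$$

Suppose not. Induction with (4.4) shows that, for $t\le j\le t+\ell$,

$$\nu_j\le10\phi_t,\qquad\|\bar g_j-\bar g_t\|_\infty\le600\beta(j-t)\phi_t\le\phi_t/2.$$

Take a coordinate in which $|\bar g_t|$ equals $\phi_t$. In all these steps, that coordinate of $d_j$ has the same sign. Its absolute value is at least $0.4\phi_t/(40\phi_t)=1/100$. The sum over these steps is thus at least $4\Lambda$ in absolute value, which contradicts (4.3). This proves (4.5).

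From (4.4) and (4.5) we get $\nu_{t+1}\le\nu_t/4+4/k$ for good $t$. Also $\nu_t\le n^{O(1)}$ always. Indeed, $\|\bar g_t\|_\infty\le50\Lambda+1$, and (4.2) together with $s_{t-1}\ge0$ bounds the last block of $g_t$ by $|y_t|+n^{-3}e$.

So in each run of consecutive good steps, all but the first $O(\log n)$ have $\nu_t\le8/k$, and hence $\eta_t\ge k/32$. The stopping rule allows only $O(\Lambda k)$ steps of this length. The total number of steps is therefore $\tilde O(k)$.

Finally, average the $y$-block of (4.2). By (4.3), the average of $h+s_t-Gu_t$ with weights $\eta_t$ is at most $(\frac12k^{-2}+n^{-3})e$. Since $s_t\ge0$, the output satisfies $Gu\ge h-k^{-2}e$. The norm bound follows from lemma 4.3. □

## 5. Value approximation; the work per step

Call one accurate product with $G$ or $G^T$, together with $O(n)$ operations, a *unit*. We show that the whole method costs $\tilde O(k)$ units. Since $k^2\le n$, a product with an explicit matrix of order $\tilde O(k)$ costs $\tilde O(1)$ units.

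All systems solved below have eigenvalues between $n^{-O(1)}$ and $n^{O(1)}$. The iterations used to solve them are contractions, nested to bounded depth. So accurate products give accurate results. Only $O(\log n)$ values of $\eta$ can occur, and we keep the auxiliary matrices for all of them and for $\eta=k$.

We carry out each raising as $O(\log n)$ doublings. The weights then pass through $\tilde O(k)$ *updates*, in each of which some of them are doubled.

**Lemma 5.1.** *We have $\sum_i\max\lambda_i=\tilde O(k)$, where the maximum is taken over all weights that occur.*

*Proof.* Split each update into a change of the row weights and a change of the column weights.

Suppose that the row weights in a set $J$ are doubled. Then every $\sigma_i$ decreases. So $\lambda_i$ can increase only for $i\in J$, and then by at most $\lambda_i$. Since $\ln(1+t)\ge t\ln2$ on $[0,1]$, the increase of $\Phi$ is at least $\ln2\cdot\sum_{i\in J}\lambda_i$.

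Suppose that column weights are doubled. Then $LL^T$ increases, and so does every $\lambda_i$. In terms of the eigenvalues $t_j$ of $LL^T$,

$$\sum_i\lambda_i=\sum_j\frac{t_j}{1+t_j},\qquad\Phi=\sum_j\ln(1+t_j).$$

The first sum is at most the second, and it increases by no more than the second does.

Thus the initial values and all later increases of the $\lambda_i$ add up to at most $\frac32$ times the final value of $\Phi$. This is $\tilde O(k)$ by lemmas 4.1 and 4.3. □

**Lemma 5.2.** *With high probability, at a total cost of $\tilde O(k)$ units, one can maintain the estimates $\hat\sigma_i$ and a solver with the following property. It solves a system in $\Omega_\eta$ accurately in $\tilde O(1)$ units, for any weights within a factor 2 of the current ones.*

*Proof.* Initially $\|L\|\le k\|w\|_1\le1$, so $W^{-1}$ is within a factor 2 of $\Omega_\eta$ and serves as a preconditioner. Suppose that a solver is available and that an update takes place.

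*The estimates.* For independent standard normal vectors $\xi$ and $\xi'$, coordinate $i$ of

$$kF\,\Omega_k^{-1}\big(W^{-1/2}\xi+kF^T\bar W^{1/2}\xi'\big)$$

is normal with mean zero and variance $\sigma_i$. The old solver can compute this vector for the new weights. Averaging the squares over $O(\log n)$ trials gives the estimates, after a suitable rescaling and the addition of $\frac12$.

*The sample.* At the start we draw independent thresholds $\vartheta_i$, uniform on $[0,1]$. Let $\pi_i$ be the least power of 2 that is at least

$$\min\big(1,\ 1/n+C_0\log n\cdot\max w_i\hat\sigma_i\big),$$

where the maximum is over the weights seen so far. Let $J:=\{i:\vartheta_i\le\pi_i\}$. This set only grows. Let $F_J$ consist of the rows in $J$, and put $\hat W:=\mathrm{diag}(w_i/\pi_i)_{i\in J}$.

Assume for the moment that the weights and estimates are independent of the thresholds. Then $|J|=\tilde O(k)$ with high probability, by lemma 5.1. Put

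$$\hat\Omega_\eta:=W^{-1}+\eta^2F_J^T\hat WF_J.$$

By lemma 2.2, $\hat\Omega_k$ lies between $\frac12\Omega_k$ and $\frac32\Omega_k$ after every update. Since $(\eta/k)^2\Omega_k\preceq\Omega_\eta$, the corresponding statement holds for every $\eta\le k$.

*The solver.* We use Richardson iteration with the preconditioner $\hat\Omega_\eta$. Its inverse is

$$\hat\Omega_\eta^{-1}=W-\eta^2WF_J^T\Theta^{-1}F_JW,\qquad\Theta:=\hat W^{-1}+\eta^2F_JWF_J^T.$$

A product with $\Theta$ costs $O(1)$ units, and we follow $\Theta$ by lemma 2.4. A new element of $J$ is a change (a). An update of $W$ is a change (b). Each diagonal entry of $\hat W$ is doubled or halved $O(\log n)$ times, and each such change alters $\ln\det\Theta$ by at most $\ln2$. So $\tau+\Delta=\tilde O(k)$, and following $\Theta$ costs $\tilde O(k)$ units. Systems in $\Theta$ are solved by Richardson iteration with the preconditioner $\tilde\Theta$.

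*Independence.* We remove the temporary assumption by a variant of a device from [15]. Every product or solution that is passed to the rest of the method is computed, for an input of norm 1, with error at most $\delta_1$. It is then rounded to a grid of mesh $\delta_2$ with a fresh uniform shift. Here $\delta_2$ and $\delta_1/\delta_2$ are sufficiently small inverse powers of $n$. Except with probability $2n\delta_1/\delta_2$, the answer equals the exact vector rounded in the same way.

Consider the ideal run in which these rounded exact vectors are supplied. Its weights and estimates do not involve the thresholds, so with high probability all its samples have the properties above. By induction over the calls, the actual run then coincides with the ideal one with high probability. □

It remains to take care of the constraint $s\ge0$. Only $\tilde O(k)$ of its coordinates cause any difficulty.

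**Lemma 5.3.** *With high probability, all the equations (4.2) together can be solved in $\tilde O(k)$ units.*

*Proof.* Write $(u,y,s)$ for the old point and $(u',y',s')$ for the new one. Without error, (4.2) reads

$$u'=u+\eta BG^Ty',\qquad y'=y+\eta C(h+s'-Gu'),\qquad s'=(s-\eta Cy')_+. \tag{5.1}$$

Put

$$Q:=(C^{-1}+\eta^2GBG^T)^{-1},\qquad l:=C^{-1}y+\eta(h-Gu).$$

The matrix $Q$ is the $y$-block of $\Omega_\eta^{-1}$, so lemma 5.2 provides products with it. The first two equations give $y'=Q(l+\eta s')$. The third then says that $s'$ minimizes

$$\tfrac12(s'-s)^TC^{-1}(s'-s)+\tfrac12(l+\eta s')^TQ(l+\eta s')\quad\text{over }s'\ge0. \tag{5.2}$$

It suffices to solve (5.2) accurately. We then compute $y'$ and $u'$, and redefine $s'$ by the last equation of (5.1). This yields (4.2).

The Hessian of (5.2) is $D:=C^{-1}+\eta^2Q$. Let $U:=\{i:c_i>1/k\}$ and let $O$ be its complement. The set $U$ only grows, and $|U|\le50\Lambda k$. Since $Q\preceq C$, we have $\eta^2Q_{OO}\preceq C_O^{-1}$. The triangle inequality for the norm defined by $Q$ now gives

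$$\tfrac13\,(C_O^{-1}\oplus D_{UU})\preceq D\preceq3\,(C_O^{-1}\oplus D_{UU}). \tag{5.3}$$

We follow $D_{UU}$ by lemma 2.4, splitting each update into four kinds of change.

1. The weights $b$ grow. This is a change (c), which we estimate below.
2. The weights $c$ grow inside $Q$. This is a change (b).
3. Entries of $C_U^{-1}$ are halved. This is a change (c), which lowers $\ln\det D_{UU}$ by at most $\ln2$ per entry. There are $O(|U|\log n)$ halvings in all.
4. Indices join $U$. These are changes (a).

For the first kind, note that $\eta^2D_{UU}^{-1}\preceq Q_{UU}^{-1}$, and that $Q_{UU}^{-1}$, filled up with zeros, is $\preceq Q^{-1}$. Differentiation along the change therefore shows that $\ln\det D_{UU}$ decreases by no more than $\ln\det Q$ does. The latter decrease equals the increase of

$$\ln\det(I+\eta^2C^{1/2}GBG^TC^{1/2}).$$

This function increases in all weights, and it lies between 0 and $\Phi(w)=\tilde O(k)$. So $\tau+\Delta=\tilde O(k)$. At a total cost of $\tilde O(k)$ units we thus have an explicit matrix $\tilde D$ within a factor 4 of $D_{UU}$.

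Put $P:=12(C_O^{-1}\oplus\tilde D)$. By (5.3), $D\preceq P\preceq144D$. Hence projected gradient descent for (5.2), in the norm defined by $P$, is a contraction with factor $143/144$, and $O(\log n)$ iterations suffice.

Each projection splits into two parts. On $O$ it takes positive parts. On $U$ it minimizes an explicit quadratic function over the nonnegative orthant. After scaling the variables by $C_U^{-1/2}$, the Hessian of this function is $12\,C_U^{1/2}\tilde DC_U^{1/2}\succeq I$. Its diagonal entries are at most $48(1+\eta^2c_i^2)\le96k^2c_i^2$. So in lemma 2.3 we have $\Sigma\le10k\|c\|_1=\tilde O(k)$.

By $O(\log n)$ applications of that lemma and Markov's inequality, an accurate projection costs $\tilde O(k^2)$ operations, with high probability. Thus each of the $\tilde O(k)$ steps costs $\tilde O(1)$ further units. □

Theorem 1.3 follows from theorem 4.1 and lemmas 5.2 and 5.3.

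## 6. Policy improvement; proof of theorems 1.1 and 1.2

We return to the MDP of theorem 1.1. Condition (1.3) describes a wide neighbourhood of the central path of the linear program for this MDP [20]. We show that one system of linear inequalities changes $\mu$ by a constant factor. All frequency vectors will satisfy

$$\tfrac12e\le A^Tx\le2e. \tag{6.1}$$

Since $y=(I-P_\pi^T)^{-1}A^Tx$, this implies $\frac12\le y_i\le2NH$. By (1.2) and lemma 2.1, an accurate product with $V$, $V^T$ or $K^{-1}$ therefore costs $\tilde O(m)$ operations.

**Lemma 6.1.** *Let $(x,v)$ be μ-central for an arbitrary reward vector, let (6.1) hold, and let $\theta\in\{\frac12,2\}$. With high probability, $\tilde O(m\sqrt M)$ operations produce $x'>0$ and $v'$, with slack $s'$, such that*

$$x'_as'_a\ge\theta\mu\ \text{ for all }a,\qquad x'^Ts'\le4M\theta\mu.$$

*Moreover, $\|A^Tx'-A^Tx\|_\infty$ is at most a prescribed inverse power of $MH/\varepsilon$.*

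*Proof.* Let $\xi^0:=Xs/\mu$. Then $\xi^0\ge e$ and $\|\xi^0\|_1\le8M$. For $u=(\zeta,\beta)\in\mathbb R^M\times\mathbb R^N$, put

$$\rho:=e+(I-E^TV^T)\zeta,\qquad\xi:=\xi^0+V\beta,$$

$$x':=X\rho,\qquad v':=v+\mu K^{-1}\beta.$$

From $EV=I$ we get $V^T(\rho-e)=0$, which means $A^Tx'=A^Tx$. Also $\xi=Xs'/\mu$, so $x'_as'_a=\mu\rho_a\xi_a$. Conversely, every pair $(x',v')$ with $A^Tx'=A^Tx$ arises in this way, with $\zeta=\rho-e$ and $\beta=E(\xi-\xi^0)$.

The vectors $\rho-e$ and $\xi-\xi^0$ are orthogonal. Hence

$$\rho^T\xi=\rho^T\xi^0+e^T\xi-e^T\xi^0=:\Psi(u)$$

is an affine function of $u$. Consider the linear inequalities

$$\rho\ge\tfrac1{16}e,\qquad\xi\ge\tfrac1{16}e,\qquad2^j\rho+2^{-j}\xi\ge\tfrac52\sqrt\theta\,e\quad(j=-5,\dots,5),\qquad\Psi(u)/M\le3\theta. \tag{6.2}$$

We first exhibit a solution. Both $x$ and $s$ are positive, so the central path exists [20]. That is, some $u^c$ gives positive vectors $\rho^c,\xi^c$ with $\rho^c_a\xi^c_a=2\theta$ for all $a$. Then

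$$\|\rho^c\|_1+\|\xi^c\|_1\le(\rho^c)^T\xi^0+e^T\xi^c=2\theta M+e^T\xi^0\le12M,$$

and we may take $\|u^c\|_1\le21M$.

The vector $u^*:=\frac{15}{16}u^c$ satisfies (6.2). The first two groups of inequalities follow from $\xi^0\ge e$. The third follows from the arithmetic-geometric mean inequality, since $\frac{15}8\sqrt2>\frac52$. For the last, $\Psi(u^*)/M\le2\theta+\frac12\le3\theta$. The slacks of $u^*$ in (6.2) have sum $O(M)$.

Write (6.2) as $Gu\ge h$. Apart from its last row, $G$ consists of a bounded number of blocks, each a bounded multiple of $V$ or of $I-E^TV^T$. The entries of the last row are $O(1)$, because $|V(a,i)|\le1$ and $\|\xi^0\|_1\le8M$. By theorem 3.1 and the properties listed at the end of section 2, $\gamma(G)=O(1+\log M)$.

Apply theorem 1.3 with $R=O(M)$ and $\delta=1/64$, padding its size parameter only inside the logarithms to reach the required failure probability. Then $k=\tilde O(\sqrt M)$, and the cost is $\tilde O(m\sqrt M)$ operations.

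Compute $x'$ and $v'$ accurately from the output. The vectors $\rho=X^{-1}x'$ and $\xi=Xs'/\mu$ actually obtained then satisfy (6.2) up to $1/32$, with $\rho^T\xi$ in place of $\Psi$. So $\rho_a,\xi_a\ge1/32$ and $\rho^T\xi\le4\theta M$.

Suppose that $\rho_a\xi_a<\theta$ for some $a$. Then both factors lie in $[1/32,64]$. Hence some $2^j$ with $|j|\le5$ is within a factor $\sqrt2$ of $(\xi_a/\rho_a)^{1/2}$. For this $j$,

$$2^j\rho_a+2^{-j}\xi_a\le(\sqrt2+1/\sqrt2)\sqrt\theta<\tfrac52\sqrt\theta-\tfrac1{32},$$

which is a contradiction. □

*Proof of theorem 1.1.* We first construct a central pair. One accurate evaluation of the uniformly randomizing policy gives $x^0$ with $A^Tx^0$ arbitrarily close to $e$ and $x^0_a\ge1/(2M)$. The pair $(x^0,0)$ is 1-central for the artificial rewards $r^0_a:=-1/x^0_a$.

Apply lemma 6.1 with $\theta=2$ until $\mu\ge24M^2H$. Then replace $r^0$ by $r$. This changes each product $x_as_a$ by at most $2NH(2M+1)\le\mu/4$. So the pair is $\frac34\mu$-central for the true rewards.

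Now apply lemma 6.1 with $\theta=\frac12$ until the parameter $\mu$ satisfies $16M\mu\le\varepsilon$. There are $O(\log(MH/\varepsilon))$ applications in all, so (6.1) remains true throughout.

At the end $s>0$, which is the first inequality of (1.1). The least slack in state $i$ is at most $x^Ts/y_i\le16M\mu\le\varepsilon$, which is the second. □

*Proof of theorem 1.2.* Apply theorem 1.1, with tolerance $\varepsilon/4$, to the MDP discounted by $\beta:=1-1/H$. Let $v_\beta$ be its optimal value vector. Then

$$v_\beta\le v\le v_\beta+(\varepsilon H/4)e.$$

(i) Try $H=2,4,8,\dots$ until the undiscounted operators satisfy

$$\max_h\max_i(L_hv-v)_i-\min_i(L_fv-v)_i\le\varepsilon. \tag{6.3}$$

This is a test of the kind used in [19, section 3]. Multiplication by $P_h^*$ and $P_f^*$ shows that it implies $g_f\ge g^*-\varepsilon e$. By (1.1), its left hand side is at most

$$\varepsilon/4+sp(v)/H\le\varepsilon/2+sp(v_\beta)/H.$$

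Normalize $v^*$ so that $\min_iv^*_i=0$, and put $u:=Hg^*+v^*$. The discounted optimality operator maps $u$ to a vector between $u-H^{-1}sp(v^*)e$ and $u$. Hence $u-sp(v^*)e\le v_\beta\le u$, and so $sp(v_\beta)\le2sp(v^*)$.

Thus (6.3) holds as soon as $H\ge4sp(v^*)/\varepsilon$. Each trial is cut off at its time bound, and only the success of this last trial is needed.

(ii) The discounted value of a policy $h$ equals

$$Hg_h+(I-\beta P_h)^{-1}(I-P_h)v_h.$$

The matrix in the second term is $I-(1-\beta)P_h(I-\beta P_h)^{-1}$, whose maximum norm is at most 2. Consequently $g_f\ge g_h-(\varepsilon/4+4B/H)e$ for every $h$. Take $H:=\max(2,8B/\varepsilon)$. □

## 7. Concluding remarks

In the setting of [19], the entries of $P_f^t-P_f^*$ are bounded by $b\rho^t$, and therefore $sp(v^*)\le2Nb/(1-\rho)$. By theorem 1.2(i), these constants need not be known, and they affect the work only through their logarithms. The smallest positive stationary probability, which also enters the tolerance in [19], plays no part. This is achieved with a different improvement step. We prove nothing new about the switching rule of [19] itself.

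The results have three limitations.

(i) They count arithmetic operations. We have allowed for errors in the evaluations and in the inner iterations, but not for rounding in the elementary operations. The logarithmic factors are large, and we make no claim about practical speed.

(ii) In the multichain case with nonconstant gain the bound $B$ must be given, since the test (6.3) cannot be passed for small $\varepsilon$.

(iii) The number of evaluations is $\tilde O(\sqrt M)$. We do not know whether it can be reduced to $\tilde O(\sqrt N)$, with nearly linear work per evaluation, when there are many actions per state.
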